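\documentclass[10pt]{article}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[hidelinks]{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\post}{\mathrm{post}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\prob}{\textsc{MinHazing}}
\newcommand{\pspace}{\textsc{PSPACE}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Minimum Hazing for Arbitrary Goal Sequences\\ in Two-Player Repeated Games with Restarts}
\author{Claude}
\date{Autonomous unpublished manuscript}

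\begin{document}
\maketitle

\begin{abstract}
In a repeated game with restarts, anonymous partners sustain cooperation by first passing through a costly hazing period. Fleischmann, Fragkia, and Berker [IJCAI '25] proved that minimizing this cost is NP-hard. They gave a pseudo-polynomial algorithm for goal sequences of maximum social welfare and left other goals open. We remove the welfare restriction in their setting of two players, pure actions, and discount factor tending to one. Suppose that the game has $n$ action pairs, the goal has length $r$, and $K$ bounds both the range of the integer payoffs and a given hazing budget. We compute the minimum hazing, or report that it exceeds the budget, in time $O(n^4rK^2\log^2(2rK))$. This is faster than writing down an optimal sequence, which can have length $\Omega(K^3)$. Hazing above $O(rK^2)$ is never needed along the way, and this is tight for $r=1$. We also show that the problem is \pspace-complete, and \pspace-hard to approximate within any factor below $2$, even in symmetric games. Lowering the exponent of $K$, with polynomial dependence on $n$, would give a faster algorithm for Subset Sum.
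\end{abstract}

\section{Introduction}

Punishment has little force against a partner who can leave and start afresh with a stranger. Repeated games with restarts~\cite{BC24} model one remedy, which is to make the beginning of every relationship expensive. Partners play a finite \emph{hazing period} and then repeat a \emph{goal sequence} forever. Whoever deviates must go through the hazing again.

Fleischmann, Fragkia, and Berker~\cite{FFB25} define \prob, the problem of finding the cheapest hazing period for a given goal. Their algorithm assumes that every action pair of the goal maximizes social welfare. The players' combined hazing can then only grow, so a search can stop as soon as it exceeds the budget. Many goals fail this assumption, for instance an equal split that sacrifices some welfare. For such goals it can pay to haze far beyond the budget, unlock new action pairs, and use them to refund the excess. This raises the following question, left open in~\cite{FFB25}.

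\begin{center}
\emph{How far can optimal hazing overshoot, and how quickly can the optimum be found,\\ when the goal sequence is arbitrary?}
\end{center}

Let $n$ be the number of action pairs, $r$ the length of the goal, and $K\geq1$ an integer bounding both the payoff range and the budget $B$. For two players we prove the following.
\begin{enumerate}
\item For every goal, the minimum hazing can be computed, if it is at most $B$, in time
\[O(n^4rK^2\log^2(2rK))\]
(Theorem~\ref{thm:main}). The algorithm of~\cite{FFB25} takes time $O(\mathrm{poly}(n)\,r^2B^2)$ and applies to maximum-welfare goals. For those goals our $K$ need only bound $B$.
\item If the optimum is at most $B$, some optimal sequence has length $O(r^2K^3)$ and keeps all hazing in $O(rK^2)$ (Corollary~\ref{cor:overshoot}). For $r=1$ both bounds are tight (Proposition~\ref{prop:example}).
\item \prob\ is \pspace-complete and has no polynomial-time approximation within a factor below $2$ unless $\textsc{P}=\pspace$ (Theorem~\ref{thm:pspace}). Time $O(\mathrm{poly}(n)K^{2-\varepsilon})$ would improve on dynamic programming for Subset Sum (Theorem~\ref{thm:subset}). Both lower bounds hold for maximum-welfare goals of length one.
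\end{enumerate}

\subsection{Related Work}

Berker and Conitzer~\cite{BC24} studied symmetric games in which both partners take the same action in each round. There, minimizing hazing is weakly NP-hard and has a fully polynomial-time approximation scheme. The asymmetric model is from~\cite{FFB25}, whose main computational results are as follows.

\begin{theorem}[\cite{FFB25}]
\prob\ is weakly NP-hard. If the goal consists of maximum-welfare action pairs and some stable sequence with this goal has total hazing $B$, then an optimal sequence can be found in time $O(\mathrm{poly}(n)\,r^2B^2)$.
\end{theorem}

We view a hazing sequence as a run of a Petri net with two places. Such nets are special cases of two-dimensional vector addition systems with states. For those systems, Blondin et al.~\cite{BEF21} proved that reachability is in \pspace\ and that shortest runs have pseudo-polynomial length; see also~\cite{CLLP19}. Once the translation is made, their work gives membership in \pspace\ and \emph{some} pseudo-polynomial algorithm for every goal. Our contribution on the algorithmic side is the tight overshoot and the near-quadratic running time. We know of no earlier near-quadratic bound for two-place nets. A search through individual states cannot achieve it, because runs can be forced to have cubic length.

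Several of our tools are borrowed. The Steinitz lemma~\cite{GS80} was used to confine solutions of integer programs by Eisenbrand and Weismantel~\cite{EW20}, and runs of planar vector addition systems by Almagor et al.~\cite{AHPZ25}. Keeping one representative per residue class goes back at least to Nijenhuis's algorithm for money changing~\cite{Nij79}.

Our \pspace-hardness proof embeds the bounded one-counter automata of Fearnley and Jurdzi\'nski~\cite{FJ15} in a game, using the standard device of two counters with a constant sum. Chen et al.~\cite{CFF27} recently showed that bounded one-counter reachability stays \pspace-hard with a single control state. Our Subset Sum reduction adapts that of Jansen and Rohwedder~\cite{JR18} for integer programming.

\subsection{Motivating Examples}

\paragraph{A small optimum can require a large overshoot.} Consider the game in Table~\ref{tab:ex}, where $\mu\ge3$ is an integer and the goal is to repeat $(D,4)$. Play must begin with $(U,1)$, which hazes the column player heavily. Only $(D,2)$ can refund her. That pair tempts the row player to deviate until he has been hazed by more than $\mu$, and by then her hazing exceeds $\mu^2$.

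\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
 & $1$ & $2$ & $3$ & $4$\\ \hline
$U$ & $-1,-\mu$ & $\mu,-\mu$ & $-1,-\mu$ & $-1,-\mu$\\ \hline
$D$ & $-1,-\mu$ & $-\mu,1$ & $1,0$ & $0,0$\\ \hline
\end{tabular}
\caption{Slow refunds}\label{tab:ex}
\end{table}

\paragraph{Refunds can be slow.} Each unit refunded to the column player costs the row player $\mu$. He is then repaid through $(D,3)$, one unit per round.

\begin{proposition}\label{prop:example}
In Table~\ref{tab:ex} the minimum total hazing is $3$. Every optimal hazing sequence has at least $\mu^3$ rounds and at some point hazes the column player by more than $\mu^2$.
\end{proposition}

\subsection{Organization of the Paper}
Section~\ref{sec:prelim} defines the problem. Section~\ref{sec:runs} describes the structure of hazing sequences. Section~\ref{sec:alg} gives the hardness results and the algorithm, and Section~\ref{sec:future} lists open questions. Full proofs of all our results are in Appendix~\ref{app}.

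\section{Preliminaries}\label{sec:prelim}

Fix a two-player game with a set $A$ of $n$ action pairs and integer payoffs $p^{(1)},p^{(2)}$. Let $\kappa$ be the difference between its largest and smallest payoffs. Fix a goal $\gamma\in A^r$, and let $v^{(i)}$ be player $i$'s average payoff over $\gamma$. Let $d_a^{(i)}$ be the best payoff that $i$ can obtain against the opponent's action in $a$. The \emph{hazing cost} of $a$, its \emph{threshold}, and the threshold of the goal are
\[
h_a^{(i)}=v^{(i)}-p^{(i)}(a),\qquad t_a^{(i)}=d_a^{(i)}-v^{(i)},\qquad
\theta^{(i)}=\max_{1\le k\le r}\Big(t^{(i)}_{\gamma_k}-\sum_{j<k}h^{(i)}_{\gamma_j}\Big).
\]
Inequalities between vectors, including strict ones, hold in each coordinate.

\begin{definition}[\prob~\cite{FFB25}]
A sequence $\sigma_0,\dots,\sigma_{\ell-1}\in A$ is \emph{feasible} if
\[
\textstyle\sum_{j<k}h_{\sigma_j}>t_{\sigma_k}\ \text{ for all }k<\ell,\qquad\text{and}\qquad \sum_{j<\ell}h_{\sigma_j}>\theta .
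\]
Its \emph{total hazing} is $\sum_{j<\ell}(h^{(1)}_{\sigma_j}+h^{(2)}_{\sigma_j})$. \prob\ asks whether some feasible sequence has total hazing at most a given budget $B\ge0$.
\end{definition}

These are the stability conditions of~\cite{FFB25} for a discount factor tending to $1$. We set
\[K=\max\{1,\kappa,\lceil B\rceil\},\qquad N=2rK.\]
Numbers are given in binary. After shifting the payoffs into $[0,\kappa]$, running times count arithmetic operations on integers of $O(\log N)$ bits.

\section{Hazing Sequences as Runs}\label{sec:runs}

Multiply all hazing by $r$, so that the players' accumulated hazing is a \emph{state} $(x,y)\in\N^2$. An action pair $a$ becomes a \emph{move} with
\[
e_a=rh_a,\qquad \pre_a=\max\{0,rt_a+1\},\qquad \post_a=\pre_a+e_a,
\]
where the maximum and the addition of $1$ are coordinatewise. We call $e_a$ the \emph{effect}. Since $t_a^{(i)}+h_a^{(i)}=d^{(i)}_a-p^{(i)}(a)\in[0,\kappa]$, both $\pre_a$ and $\post_a$ lie in $[0,N]^2$. In particular $\|e_a\|_\infty\le N$. We discard moves with zero effect and assume that some move remains.

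A step from $c$ to $c+e_a$ is \emph{legal} if $c\ge\pre_a$, or equivalently if $c+e_a\ge\post_a$. A \emph{run} is a sequence of legal steps. Feasible sequences of total hazing at most $B$ correspond to runs from $0$ to a state $z$ with
\begin{equation}\label{eq:target}
z>r\theta\quad\text{and}\quad z^x+z^y\le rB.
\end{equation}
Such a state lies in $[0,N]^2$. Let $\M$ be the set of nonnegative integer combinations of the effects, and $\C$ the set of their nonnegative real combinations. Away from the axes, only $\M$ matters.

\begin{lemma}\label{lem:free}
If $c,c'\ge(5N,5N)$ and $c'-c\in\M$, then some run from $c$ to $c'$ stays within $\ell_\infty$-distance $4N$ of the segment $[c,c']$.
\end{lemma}

Near the axes, the order of the moves matters. Call a move \emph{raising} if $e_a\ge0$, \emph{lowering} if $e_a\le0$, and a \emph{transfer} otherwise. Raising moves and transfers with $e_a^x>0$ are \emph{rightward}. All other moves are \emph{leftward}. \emph{Upward} and \emph{downward} moves are defined in the same way from $y$. A \emph{block} is a run that repeats a single move.

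We use two symmetries. \emph{Mirroring} exchanges $x$ and $y$. \emph{Time reversal} exchanges $\pre$ and $\post$, and hence exchanges raising with lowering and rightward with leftward.

\begin{lemma}\label{lem:order}
Every run can be reordered into a run with the same endpoints such that:
\begin{enumerate}
\item all occurrences of each raising or lowering move form one block;
\item at no state with $y-x>2N$ is a leftward step followed by a rightward step;
\item at no state with $x-y>2N$ is a downward step followed by an upward step.
\end{enumerate}
\end{lemma}

So while the column player's hazing is much the larger, the row player's hazing first rises and then falls. If every step changes $x$ by at least $w$, such a phase near the $y$-axis has $O(N/w)$ steps and height $O(N^2/w)$. The next definition records this trade-off.

\begin{definition}[Cells]
For a move $u$, let $w_u=\max\{1,|e_u^x|\}$ and
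\[
V_u=\big[\min\{\pre_u^x,\post_u^x\},\,40N\big]\times\big[N,\,40N^2/w_u\big].
\]
Define $H_u$ by mirroring, and let $Q_0=[0,12N]^2$. The \emph{cells} are $Q_0$ and all $V_u$ and $H_u$. We call $u$ the \emph{pivot} of $V_u$ and $H_u$. For a fixed move $u_*$ minimizing $w_u$, let $G_V=V_{u_*}\cap[5N,\infty)^2$. Define $G_H$ by mirroring.
\end{definition}

A step with the pivot is legal whenever both of its ends lie in the cell. Every move is legal from every state of $G_V$ and $G_H$.

\begin{lemma}[Structure]\label{lem:structure}
There is an absolute constant $\lambda$ with the following property. If $s,z\in[0,N]^2$ and there is a run from $s$ to $z$, then there is one that consists of at most $\lambda n^2$ pieces. Each piece is (i) a run inside $Q_0$, (ii) a block inside one cell, or (iii) a run inside $G_V$ or inside $G_H$.
\end{lemma}
\noindent\emph{Proof Sketch.} Each excursion from $Q_0$ and back along an axis starts with a raising move or ends with a lowering move, so there are at most $n$ of them. Their transfers can be sorted into blocks. The part of the run away from the axes is straightened by Lemma~\ref{lem:free}. If it joins the far ends of the two axes, then $\M$ is a group and we can reroute it through $Q_0$.

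\begin{corollary}\label{cor:overshoot}
Suppose the minimum total hazing is at most $B$. Then there is an optimal sequence of length $O(r^2K^3)$ in which, at every round, both players' hazing is at most $160rK^2$ and one player's is at most $80K$. It can be written out in time $O(nr^2K^3\log N)$.
\end{corollary}

\section{Computing Minimum Hazing Sequences}\label{sec:alg}

We first settle the complexity of the problem for binary inputs.

\begin{theorem}\label{thm:pspace}
\prob\ is \pspace-complete. It is \pspace-hard to distinguish minimum total hazing at most $B$ from minimum total hazing at least $2B$, even for a symmetric game whose goal is a single maximum-welfare pair $(g,g)$.
\end{theorem}
\noindent\emph{Proof Sketch.} When the sum of the hazings is fixed, a threshold for one player is an upper bound for the other. The two thresholds can therefore test whether a counter lies in an interval.

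\medskip
We now describe the algorithm. A \emph{track} of a cell $Q$ with pivot $u$ is a nonempty set $Q\cap(c+\Z e_u)$, ordered in the direction of $e_u$. The tracks of $Q_0$ are its single states. If a state is reachable, so are all later states of its track. A cell can have on the order of $N^3$ states, but it has only $O(N^2)$ tracks.

Each cell keeps its own set of \emph{marked} states. Marking a state also marks the rest of its track. We store only the first marked state of each track, in a search tree, and omit tracks without marks. There are four operations.

\begin{itemize}
\item $\textsc{Search}$ marks, by graph search, every state that can be reached from a marked state of $Q_0$ by a run inside $Q_0$.

\item $\textsc{Repeat}(Q,a)$ makes one pass over the stored tracks of $Q$ for each power of two $m\le40N^2$, in increasing order. On each track it finds the first marked state $c$, if any, such that $m$ copies of $a$ are legal from $c$ and $c+me_a\in Q$. It marks $c+me_a$.

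\item $\textsc{Copy}(Q,Q')$ takes from each stored track of $Q$ the first marked state that lies in $Q'$, if any, and marks it in $Q'$. If $Q$ has a pivot $u$, it then calls $\textsc{Repeat}(Q',u)$.

\item $\textsc{Sweep}(G_V)$ works on the tracks of $V_{u_*}$ restricted to $G_V$. To \emph{process} a track, for each move $a$ it finds the first marked state $c$ of the track with $c+e_a\in G_V$, if any, and marks $c+e_a$. It repeatedly processes an unprocessed track with a mark, until none is left, according to one of two rules.
\begin{itemize}
\item If $-e_{u_*}\in\C$, it picks any such track and marks all of it before processing it.
\item Otherwise it fixes a linear function $\varphi$ with $\varphi\ge0$ on $\C$ and $\varphi(e_{u_*})>0$. It picks the track whose first marked state has the least value of $\varphi$.
\end{itemize}
$\textsc{Sweep}(G_H)$ is the mirrored operation.
\end{itemize}

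\begin{algorithm}[h]
\caption{Minimum hazing for an arbitrary goal sequence}\label{alg}
\begin{algorithmic}[1]
\STATE Compute the moves and cells, and mark $0$ in $Q_0$
\FOR{$i=1,\dots,\lambda n^2$}
\STATE $\textsc{Search}$; $\textsc{Sweep}(G_V)$; $\textsc{Sweep}(G_H)$
\STATE $\textsc{Repeat}(Q,a)$ for every cell $Q$ and move $a$
\STATE $\textsc{Copy}(Q,Q')$ for every ordered pair of distinct cells
\ENDFOR
\STATE \textbf{return} the least $(z^x+z^y)/r$ over marked $z\in Q_0$ satisfying~\eqref{eq:target}, or ``none''
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every two-player game with integer payoffs and every goal $\gamma\in A^r$, Algorithm~\ref{alg} returns the minimum total hazing if it is at most $B$, and ``none'' otherwise. It takes time $O(n^4rK^2\log^2(2rK))$ and space $O(nrK^2)$. For maximum-welfare goals, the same bounds hold after preprocessing with $K=\max\{1,\lceil B\rceil\}$.
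\end{theorem}
\noindent\emph{Proof Sketch.} Each iteration advances by at least one piece along a run from Lemma~\ref{lem:structure}. Reachable states lie in a lattice of index at least $r$, so each cell stores $O(N^2/r)$ tracks.

\begin{remark}
If a feasible sequence exists but no budget is given, doubling $B$ finds the optimum within the same bounds, with $B$ replaced by the optimum. Also, apart from the lattice, the proof uses only that $\pre_a,\post_a\in[0,N]^2$. It therefore decides reachability in time $O(n^4N^2\log^2N)$ in any two-place Petri net with $n$ transitions whose arc weights and two given markings are at most $N$.
\end{remark}

Finally, we relate the exponent of $K$ to Subset Sum.

\begin{theorem}\label{thm:subset}
Let $q\ge1$ and $0<\varepsilon<1$. Suppose \prob\ can be decided in time $O(n^qK^{2-\varepsilon})$ for maximum-welfare goals of length one. Then, for every $\delta>0$, Subset Sum with $m$ items and target $T$ can be decided in time $O(2^{\delta m}T^{1-\varepsilon/2})$.
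\end{theorem}

Abboud et al.~\cite{ABHS19} showed that this conclusion contradicts the Strong Exponential Time Hypothesis. A refutation of the Exponential Time Hypothesis has recently been claimed (see the discussion in~\cite{DRW26}). We therefore state Theorem~\ref{thm:subset} as a reduction, which depends on neither hypothesis.

\section{Directions for Future Work}\label{sec:future}

Our parameter $K$ includes the budget. Is there an algorithm that is near-quadratic in the payoff range alone, however large the optimum is? Theorem~\ref{thm:pspace} also leaves open whether some constant approximation factor can be achieved in polynomial time. Finally, Lemmas~\ref{lem:order} and~\ref{lem:structure} are specific to the plane and to thresholds that do not vary with time. Three players, or a fixed discount factor, would require new arguments.

\appendix
\section{Omitted Proofs}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
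Here $v=(0,0)$. The row player's thresholds in the four columns are $-1,\mu,1,0$. The column player's thresholds in rows $U$ and $D$ are $-\mu$ and $1$. Thus $\theta=(0,1)$, and a feasible sequence ends with hazing $(x,y)\ge(1,2)$. Equality is attained by playing $(U,1)$ for $\mu+1$ rounds, then $(D,2)$ until $y=2$, and then $(D,3)$ until $x=1$.

Any feasible sequence starts with $(U,1)$, after which $y=\mu>2$. Only $(D,2)$ decreases $y$, so an optimal sequence uses column $2$. Before it first does so, all effects lie in $\{(1,\mu),(-1,0),(0,0)\}$. At that moment $x\ge\mu+1$, and hence $y\ge\mu(\mu+1)$. The quantity $x+\mu y$ must then fall from at least $\mu^3+\mu^2+\mu+1$ to $2\mu+1$. No round decreases it by more than $1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:free}]
The Steinitz lemma~\cite{GS80} says that vectors in $\R^d$ with sum zero and norm at most $L$, in any norm, can be ordered so that all partial sums have norm at most $dL$. Write $c'-c$ as a sum of $k$ effects and subtract $(c'-c)/k$ from each. Apply the lemma with $d=2$ and $L=2N$. In the resulting order, all states are within $4N$ of the segment. They are therefore at least $(N,N)$, so every step is legal.
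\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:order}]
A block of a raising move $a$ is legal exactly when its first state is at least $\pre_a$. A block of a lowering move $a$ is legal exactly when its last state is at least $\post_a$. So we may gather all copies of a raising move at its first occurrence, and all copies of a lowering move at its last occurrence. The states from which the other steps are taken can only increase, and blocks formed earlier are not broken. This gives property~1.

Treat each of these blocks, and each single transfer, as a \emph{unit}. Among the legal orderings of the units, first minimize
\[
\textstyle\sum(\text{positions of raising units})-\sum(\text{positions of lowering units}).
\]
Subject to this, minimize the sum of $(y-x)^2$ over the states between units.

Suppose property~2 fails. Then a leftward unit with move $a$ leads from $(x_0,y_0)$ to $(x_1,y_1)$, a rightward unit with move $b$ leads on to $(x_2,y_2)$, and $y_1-x_1>2N$. We have $x_0,x_2\ge x_1$ and $y_0,y_2\ge y_1-N>N$. Consequently $(x_0,y_0)\ge\pre_b$ and $(x_2,y_2)\ge\post_a$, so the two units can be swapped legally.

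If $a$ is lowering or $b$ is raising, the swap decreases the first objective. Otherwise both are transfers. Put $d_j=y_j-x_j$. A step changes $y-x$ by at most $2N$, so $0<d_0,d_2<d_1$. The swap replaces $d_1$ by $d_0+d_2-d_1\in(-d_1,d_1)$, which decreases the second objective. Both cases contradict the choice of ordering. Property~3 follows by mirroring, which preserves both objectives.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:structure}]
Start with a run as in Lemma~\ref{lem:order}, and let $F=[9N,\infty)^2$. If the run visits $F$, let $c$ and $c'$ be its first and last states in $F$. They divide it into a \emph{head}, a \emph{middle}, and a \emph{tail}. If it avoids $F$, the entire run is the head. Every state of the head or tail has $\min\{x,y\}<10N$.

\medskip\noindent\emph{(Step 1: Excursions.)}
Take a maximal sequence of consecutive states outside $Q_0$, within the head or within the tail. Add its neighboring states in that part of the run, which lie in $Q_0$. Call the result an \emph{excursion}. It is \emph{closed} if both ends lie in $Q_0$. There are at most two other excursions, one ending at $c$ and one starting at $c'$, and we call them \emph{open}. The rest of the head and tail consists of pieces of type (i).

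A step changes each coordinate by at most $N$. So the states of an excursion that lie outside $Q_0$ either all satisfy $x<10N$ and $y>12N$, or all satisfy the mirrored inequalities. Call the excursion \emph{north} or \emph{east} accordingly. We treat north excursions; east excursions follow by mirroring.

All states of a north excursion have $x<11N<y$, and its interior states have $y-x>2N$. By Lemma~\ref{lem:order}, it consists of a \emph{rightward phase} followed by a \emph{leftward phase}. If it is open and ends at $c$, its last step enters $F$ and so increases $x$. Its leftward phase is then empty. Likewise, an open excursion starting at $c'$ has an empty rightward phase. Thus every nonempty rightward phase starts in $Q_0$, and every nonempty leftward phase ends in $Q_0$.

The first step of a closed north excursion increases $y$, and its last step decreases $y$. If both were transfers, the first would be leftward and the last rightward, which is impossible. Hence a closed excursion starts with a raising move or ends with a lowering move. Each such move forms one monotone block, which leaves or enters $Q_0$ at most once. So there are at most $n$ closed excursions.

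By monotonicity, each of these blocks also shares steps with at most one excursion of the head and one of the tail. The phases can therefore be divided into $O(n)$ \emph{stretches} in total. Each stretch is a raising block, a lowering block, or a sequence of transfers.

\medskip\noindent\emph{(Step 2: Bounding the height.)}
Call a step \emph{vertical} if it leaves $x$ unchanged. A phase has at most $11N$ other steps, and together they change $y$ by at most $11N^2$.

If a rightward phase reaches height $y\ge20N^2$, consider the first state at which it does. Postpone all vertical steps after that state to the end of the phase, keeping their order. The steps that were not postponed keep their $x$-coordinates and now have heights in $[9N,32N^2]$, so they are legal. The postponed steps are raising and are taken at the largest $x$ of the phase, so they are legal too. By time reversal, apply the same operation to each leftward phase, advancing vertical steps to its beginning.

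In an open excursion, assign the displaced steps to the middle, and redefine $c$ or $c'$ accordingly. We still have $c,c'\in F$ and $c'-c\in\M$.

In a closed excursion, the displaced steps meet between the two phases. They form a vertical ascent followed by a vertical descent, which starts and ends at heights in $[9N,32N^2]$. Suppose each contains at least $N$ steps. Then some nonempty set of ascending steps cancels some set of descending steps, by the following standard argument. Take $N$ step lengths of each kind, with partial sums $S_0,\dots,S_N$ and $S'_0,\dots,S'_N$, named so that $S_N\le S'_N$. For each $i$, let $j(i)$ be the least index with $S'_{j(i)}\ge S_i$. The $N+1$ differences $S'_{j(i)}-S_i$ lie in $\{0,\dots,N-1\}$, so two of them coincide. This gives two nonempty sets of steps of equal total length.

Delete such sets until the ascent or the descent has fewer than $N$ steps. The heights stay at least $9N$, so the run stays legal, and the peak is now at most $33N^2$. Thus all phases have heights in $[9N,33N^2]$. They still consist of $O(n)$ stretches, because the displacement splits at most one block per phase.

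\medskip\noindent\emph{(Step 3: Blocks and cells.)}
In a rightward phase, sort each stretch of transfers by increasing $\pre_a^x$. This can be done by swapping adjacent steps $a,b$ with $\pre_b^x\le\pre_a^x$. Such a swap is legal in $x$, because $b$ was already permitted before $a$, and $a$ is now taken at a larger $x$. It is legal in $y$, because heights stay between those of the ends of the stretch. Break ties so that equal moves are consecutive. Treat leftward phases by time reversal. The phases now consist of $O(n^2)$ blocks.

Consider a block in a rightward phase. Among the moves of the phase up to and including this block, let $u$ minimize $e_u^x$. Since $x$ never decreases in the phase, $x\ge\pre_u^x$ throughout the block. If $e_u^x>0$, the phase has taken at most $11N/w_u$ steps since it started in $Q_0$. In that case $y\le12N+11N^2/w_u\le23N^2/w_u$. If $e_u^x=0$, then $w_u=1$ and Step~2 applies. In both cases
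\begin{equation}\label{eq:height}
9N\le y\le33N^2/w_u
\end{equation}
throughout the block, so the block lies in $V_u$. Leftward phases follow by time reversal, which leaves $V_u$ unchanged. All these blocks are therefore pieces of type (ii).

\medskip\noindent\emph{(Step 4: The middle.)}
Call a state of $F$ \emph{tall} if $x\le24N$ and $y\le33N^2/w_{u_*}$. Define \emph{wide} by mirroring. The states of $F\cap[0,24N]^2$ are both tall and wide. Each of $c,c'$ lies in $Q_0$ or belongs to a phase, so by~\eqref{eq:height} and its mirror image each is tall or wide. If both are tall, Lemma~\ref{lem:free} joins them by a run inside $G_V$. If both are wide, it joins them inside $G_H$.

Otherwise, up to mirroring, $c$ is tall but not wide, and $c'$ is wide but not tall. Then $c^y>24N$, so $c$ ends the rightward phase of a north excursion. That phase starts in $Q_0$, so its effect $\alpha\in\M$ satisfies
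\[0\le\alpha^x<11N,\qquad \alpha^y>12N.\]
Similarly, $c'$ starts the downward phase of an east excursion, whose effect $\alpha'\in\M$ satisfies
\[\alpha'^x<-12N,\qquad -11N<\alpha'^y\le0.\]
Put $D=|\alpha'^x|\,\alpha^y-\alpha^x\,|\alpha'^y|>0$. Then
\[
|\alpha'^x|\,\alpha+\alpha^x\alpha'=(0,D),\qquad |\alpha'^y|\,\alpha+\alpha^y\alpha'=(-D,0).
\]
Moreover, $c'-c\in\M$ has positive $x$-coordinate and negative $y$-coordinate. These three vectors of $\M$ show that $\C=\R^2$.

We now use the following fact:
\begin{equation}\label{eq:inverse}
-e_a\in\C\ \Longrightarrow\ -e_a\in\M .
\end{equation}
Indeed, $-e_a$ is then a nonnegative rational combination of effects. So $-ke_a\in\M$ for some integer $k\ge1$, and we add $(k-1)e_a$.

It follows that $\M$ is a group containing two linearly independent effects. Express $(10N,10N)-c$ in this basis and round both coefficients to the nearest integer. This gives a state $c''\in(c+\M)\cap[9N,11N]^2$, which is both tall and wide. Since $\M$ is a group, $c'-c''\in\M$. By Lemma~\ref{lem:free}, we can go from $c$ to $c''$ inside $G_V$, and from $c''$ to $c'$ inside $G_H$. In every case the middle becomes at most two pieces of type (iii).
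\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:overshoot}]
By Lemma~\ref{lem:structure}, an optimal final state can be reached within
\[
\big([0,40N]\times[0,40N^2]\big)\cup\big([0,40N^2]\times[0,40N]\big).
\]
Dividing by $r$ gives the stated bounds on hazing. Every effect is congruent to the integer vector $rv$ modulo $r\Z^2$. Reachable states therefore lie in the lattice
\[\Lambda=\Z\,(rv)+r\Z^2,\]
which is a union of at most $r$ cosets of $r\Z^2$. The region contains $O(r^2K^3)$ points of $\Lambda$. Breadth-first search over these points, stored in a search tree, finds the required sequence.
\end{proof}

Both hardness proofs use the following way of turning moves into a game.

\begin{lemma}\label{lem:game}
Let $\ell$ moves be given, with integer vectors $\pre_a\ge0$ and $\post_a\ge(1,1)$ and with $e_a^x+e_a^y\ge0$. Let $b\ge(1,1)$ be an integer vector, let $E$ bound the entries of all these vectors, and let $R\in\N$. In polynomial time one can construct a game with $O(\ell^2)$ action pairs and payoff range $O(E+R)$, and a maximum-welfare goal of length one, with the following property. For every $B\le R$, the minimum total hazing is at most $B$ if and only if some run leads from $0$ to a state $z\ge b$ with $z^x+z^y\le B$.

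If $b^x=b^y$, there is a symmetric game with a goal $(g,g)$ that has this property for the given moves together with their mirror images.
\end{lemma}
\begin{proof}
Add a move $g$ with $\pre_g=\post_g=b$. Introduce two actions $a',a''$ for each move $a$, and one further action $\bot$. Let $\pi(\cdot,\cdot)$ give a player's payoff as a function of her own action and then her opponent's, where
\[
\pi(a',a'')=-e_a^x,\quad \pi(a'',a')=-e_a^y,\quad \pi(\bot,a'')=\pre_a^x-1,\quad \pi(\bot,a')=\pre_a^y-1 .
\]
All other values of $\pi$ are $-(E+R+1)$. The row player has $\bot$ and the actions $a'$. The column player has $\bot$ and the actions $a''$. The goal is $(g',g'')$, so $v=(0,0)$.

The pair $(a',a'')$ has hazing cost $e_a$. Since $\post_a\ge(1,1)$, the action $\bot$ is a best response for both players, so the pair has threshold $\pre_a-(1,1)$. In particular $\theta=b-(1,1)$. Every other pair has total hazing greater than $R$. No pair has negative total hazing. Hence the goal maximizes welfare, and a sequence of total hazing at most $R$ uses only the pairs $(a',a'')$. This proves the first claim.

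For the second, identify $g'$ with $g''$ and give both players all the actions. The same calculation applies, and $(a'',a')$ realizes the mirror image of $a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pspace}]
For membership, guess a run one step at a time inside $[0,40N^2]^2$. By Lemma~\ref{lem:structure} this region suffices. States have polynomially many bits, and nondeterministic polynomial space equals \pspace.

For hardness, consider a bounded one-counter automaton. It has finitely many locations and a counter in $[0,L]$, with $L$ written in binary. A transition tests that the counter lies in an interval, adds a constant without leaving $[0,L]$, and changes the location. Deciding whether one given configuration can reach another is \pspace-complete~\cite{FJ15}.

Number the configurations $1,\dots,S$, location by location, in increasing order of the counter. Each transition then applies to an interval $[i_1,i_2]\subseteq[1,S]$ of configurations and adds a constant $\tau$, with the result in $[1,S]$. Let $j_0$ and $j_f$ be the initial and target configurations. Set $B=2S+2$ and $b=(S+1,S+1)$, and use these moves:
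\begin{itemize}
\item a \emph{start} move with $\pre=0$ and $\post=(j_0,B-j_0)$;
\item for each transition, a move with $\pre=(i_1,B-i_2)$ and effect $(\tau,-\tau)$;
\item a \emph{finish} move with $\pre=(j_f,B-j_f)$ and $\post=b$.
\end{itemize}
Apply the symmetric version of Lemma~\ref{lem:game} with $R=2B$. The instance is feasible, since the start move can be repeated until the state is at least $b$.

Along a run from $0$, the sum $x+y$ equals $B$ times the number of start moves and mirrored start moves used. So the optimum is either $B$ or at least $2B$. A run of total hazing $B$ begins with its only start move, which by symmetry we may take to be unmirrored. At a state $(j,B-j)$ with $j\le S$, no mirrored transition or mirrored finish move is legal, since these require $x\ge S+2$. The move of a transition is legal exactly when $i_1\le j\le i_2$, and the finish move is legal exactly when $j=j_f$. The only state $z\ge b$ with $z^x+z^y=B$ is $b$ itself. Hence the optimum is $B$ if and only if the automaton reaches $j_f$.
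\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{(a) The operations.} We check that each operation marks only reachable states, and we determine what it achieves. For $\textsc{Search}$ both points are immediate.

In $\textsc{Repeat}(Q,a)$, a block of $m$ copies of $a$ is legal from $c$ exactly when $c\ge\pre_a$ and $c+(m-1)e_a\ge\pre_a$. Together with $c+me_a\in Q$, these are a constant number of linear inequalities in the position of $c$ on its track. So the first marked solution is found in constant time. The images of all later solutions lie later on the same track as the image of the first, and are marked with it. Now take any block of $a$ inside $Q$ that starts at a marked state. Its length is at most $40N^2$. Splitting this length into distinct powers of two shows that $\textsc{Repeat}(Q,a)$ marks its end.

In $\textsc{Copy}(Q,Q')$, the marked states of a track of $Q$ that lie in $Q'$ are consecutive, because $Q'$ is convex. They form a legal block of the pivot of $Q$ inside $Q'$, or a single state if $Q=Q_0$. Thus every state of $Q\cap Q'$ that was marked in $Q$ becomes marked in $Q'$.

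In $\textsc{Sweep}(G_V)$, processing a track marks every state of $G_V$ that is one step from a marked state of that track. Under the first rule, $-e_{u_*}\in\M$ by~\eqref{eq:inverse}. By Lemma~\ref{lem:free}, all states of a restricted track can then reach one another, so marking the entire track is sound. A processed track can gain no further marks.

Under the second rule, $\varphi$ exists by Farkas' lemma. It can be found by linear programming in two variables, with integer coefficients of $O(\log N)$ bits. Let the \emph{key} of a track be the value of $\varphi$ at its first marked state. Processing a track creates marks only at states where $\varphi$ is at least its key. Tracks are therefore processed in nondecreasing order of their keys. Since $\varphi$ increases strictly along each track, a processed track again gains no further marks.

Under both rules, then, each track is processed at most once. At the end, the marked states of $G_V$ are closed under steps inside $G_V$. The same holds for $G_H$.

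\medskip\noindent\emph{(b) Correctness.} Let $z\in[0,N]^2$ be reachable from $0$, and take a run to $z$ as in Lemma~\ref{lem:structure}. We claim that after $i$ iterations, the end of its $i$th piece is marked in every cell that contains it. This holds for $i=0$, since $0$ lies only in $Q_0$. For the induction step, the next piece lies in one cell, where its first state is marked. By (a), its last state is marked there by $\textsc{Search}$, $\textsc{Repeat}$, or $\textsc{Sweep}$, according to the type of the piece. The calls to $\textsc{Copy}$ then mark that state in every other cell containing it.

So the marked states of $[0,N]^2$ are finally exactly the reachable ones. By~\eqref{eq:target}, the output is correct.

\medskip\noindent\emph{(c) Time and space.} Marked states lie in the lattice $\Lambda$ from the proof of Corollary~\ref{cor:overshoot}. Its index $I$ in $\Z^2$ is at least $r$. The cell $Q_0$ contains at most $r(12N/r+1)^2=O(N^2/r)$ points of $\Lambda$.

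For $V_u$, write $e_u=kf$, where $f$ is primitive in $\Lambda$ and $1\le k\le N$. The map $c\mapsto\det(f,c)$ sends $\Lambda$ onto $I\Z$ and has kernel $\Z f$. For $c\in V_u$,
\[
|\det(e_u,c)|\le|e_u^x|\,c^y+|e_u^y|\,c^x\le80N^2 .
\]
Thus $\det(f,c)$ takes at most $160N^2/(kI)+1$ values on $V_u\cap\Lambda$. Each value accounts for $k$ cosets of $\Z e_u$. So at most $160N^2/I+N=O(N^2/r)$ tracks of $V_u$ are ever stored, and likewise for $H_u$. With $O(n)$ cells, the space is $O(nN^2/r)=O(nrK^2)$.

A track is identified by its first state, which is computed in constant time from any of its states. Each access to a search tree or priority queue costs $O(\log N)$. Hence $\textsc{Repeat}$ and $\textsc{Copy}$ take time $O(rK^2\log^2N)$, and $\textsc{Search}$ and $\textsc{Sweep}$ take time $O(nrK^2\log N)$. An iteration makes $O(n^2)$ calls of the first kind and three of the second. Multiplying by the $\lambda n^2$ iterations gives the time bound.

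\medskip\noindent\emph{(d) Maximum-welfare goals.} Here $x+y$ never decreases, so a run satisfying~\eqref{eq:target} stays in $[0,rB]^2$. It cannot use a move for which $\pre_a$ or $\post_a$ has an entry above $rB$. After discarding those moves, the entire argument applies with $K=\max\{1,\lceil B\rceil\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:subset}]
Fix an integer $k\ge2q/\delta$. Split the items into groups $0,\dots,k-1$ of at most $\lceil m/k\rceil$ items each. For each group, list its subset sums that are at most $T$, including $0$. Let $\rho=\lceil\sqrt{T+1}\,\rceil$ and $U=k\rho$. Write each integer $s\in[0,T]$ as $s_1\rho+s_0$ with $0\le s_0,s_1<\rho$.

For each sum $s$ listed for group $j$, create a move with $\pre=0$ and effect $(2^jU+s_0,\ U+s_1)$. For each possible carry $i\in\{0,\dots,\min\{k-1,T_1\}\}$, let
\[
b_i=\big((2^k-1)U+T_0+i\rho,\ \ kU+T_1-i\big).
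\]
If one sum from each group adds up to $T$, the corresponding effects add up to some $b_i$.

Conversely, suppose some effects add up to $b_i$. Fewer than $k$ moves give a second coordinate below $kU$, and more than $k$ give at least $(k+1)U$. So exactly $k$ moves are used. Their digits $s_0$ add up to less than $U$, and $T_0+i\rho<U$. Their $k$ powers of two therefore add up to $2^k-1$, which forces one move from each group. Comparing the remaining terms gives $\sum s_0=T_0+i\rho$ and $\sum s_1=T_1-i$, so $\sum s=T$.

For each $i$, apply Lemma~\ref{lem:game} with $b=b_i$ and $R=B=b_i^x+b_i^y$. The resulting instance is a yes-instance exactly when $b_i$ is reachable. As $k$ is constant, it has $n=O(2^{2m/k})$ and $K=O(\sqrt T)$, and its payoff table can be written in time $O(n)$. Solving these at most $k$ instances takes time $O(2^{2qm/k}T^{1-\varepsilon/2})=O(2^{\delta m}T^{1-\varepsilon/2})$.
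\end{proof}

\end{document}
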